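\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Hierarchical Coded Caching under Uncoded Placement:\\ The Exact Memory-Load Region in the Many-Mirror Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a two-layer caching network in which a server with $N$ files serves $K_1$ mirror sites, each with a cache of $M_1$ files, and each mirror site serves $K_2$ users, each with a cache of $M_2$ files. We assume uncoded placement and $N\geq K_1K_2$, and we restrict neither the delivery nor the subpacketization. The optimal first-layer load $R_1$ has been known only in special memory regimes. We construct a class of hierarchical placement delivery arrays (HPDAs) and prove a converse that treats both layers jointly. Together they determine the whole region of achievable $(M_1,M_2,R_1,R_2)$ up to an addition of $1/(K_1+1)$ to the mirror memory ratio, with no loss in the user memory or in either load. This gives the exact region as $K_1\to\infty$. For every memory pair, the optimal $R_1$ is determined within the factor $1+4/\tau$, where $\tau$ is the total cache size divided by the library size, and also within a factor $1+O(K_1^{-1/2})$ that depends on $K_1$ alone. When $K_2M_2/N$ is an integer, we find for every $K_1$ the exact minimum of $R_1$ among schemes with the optimal second-layer load $R_2$.
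\end{abstract}

\begin{IEEEkeywords}
Hierarchical coded caching, hierarchical placement delivery array, uncoded placement, memory-load region.
\end{IEEEkeywords}

\section{Introduction}
Caches filled before the demands are known allow one transmission to serve several users who want different files. Maddah-Ali and Niesen \cite{MN} showed that $K$ users on a shared link, each storing a fraction $t/K$ of the library, can be served with load $(K-t)/(t+1)$. This scheme (the MN scheme) is optimal under uncoded placement when there are at least as many files as users \cite{WTP,YMA}. It can be written as a placement delivery array (PDA) \cite{YCTC}. No comparable characterization has been available for networks with two layers of caches.

\subsection{Two-layer hierarchical network model}
In the model of Karamchandani et al.\ \cite{KNMD}, a server broadcasts with load $R_1$ to $K_1$ cache-aided mirror sites, and each mirror site broadcasts with load $R_2$ to its own $K_2$ cache-aided users. They determined the loads within constant multiplicative and additive gaps, allowing arbitrary placement. Better schemes were given in \cite{ZWXWL,WWCY}.

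Kong, Wu and Cheng \cite{KWC} asked for the optimal first-layer load $R_1^*$ under uncoded placement. They introduced HPDAs and found $R_1^*$ at fewer than $K_1K_2$ memory pairs. At those pairs the network performs as if every user had a private cache of size $M_1+M_2$. When $R_2$ is unconstrained, the problem is that of shared and private caches, for which Peter, Namboodiri and Rajan \cite{PNR} gave schemes that are optimal in certain memory regimes. Other later work reduces the subpacketization \cite{RR,NPR} or uses coded placement \cite{PRR1,PRR2}. A conflict between the two loads is the subject of reference 14 of \cite{KWC}. To our knowledge, neither $R_1^*$ nor the tradeoff between $R_1$ and $R_2$ has been determined for general memory sizes, even asymptotically.

\subsection{Contribution and paper organization}
All optimality statements below assume uncoded placement and $N\geq K_1K_2$.
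\begin{itemize}
\item We construct HPDAs from the sets of users whose intersection with each mirror site's group has a size in a prescribed window (Theorem \ref{th-array}). The widest window gives \cite[Theorem 2]{KWC}.
\item We define an explicit region $\R_\infty$ that these arrays achieve for every $K_1$. Every achievable tuple belongs to $\R_\infty$ once $M_1$ is increased by $(N-M_1)/(K_1+1)$ (Theorem \ref{th-region}). This is our main result.
\item For all memory pairs we obtain $R_1^*$ within a factor that tends to one as soon as either $K_1$ or the normalized total memory $\tau$ grows (Theorem \ref{th-factor} and Corollary \ref{cor-R1}).
\item For every $K_1$ and integer $K_2M_2/N$, we find exactly the least $R_1$ compatible with the optimal $R_2$ (Theorem \ref{th-face}).
\end{itemize}
Sections \ref{sec-model} and \ref{sec-hpda} contain the definitions, and Section \ref{sec-main} states the results. Sections \ref{sec-array}--\ref{sec-rest} prove them, with two lemmas deferred to the appendices. Section \ref{sec-end} concludes.

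\subsection{Notations}
\begin{itemize}
\item We write $[a:b]=\{a,\ldots,b\}$, $[b]=[1:b]$, and $\one[\cdot]$ for an indicator. The coefficient of $z^t$ in a polynomial $\Phi$ is $[z^t]\Phi$.
\item We put $L=K_2$, $K=K_1K_2$, $m_1=M_1/N$, $m_2=M_2/N$ and $r_j=\frac{L-j}{j+1}$ for $j\in[0:L]$.
\item The convex decreasing function $\varphi_n$ on $[0,n]$ interpolates the points $(t,\frac{n-t}{t+1})$, $t\in[0:n]$, linearly.
\item Vectors are compared coordinatewise. An \emph{upper set} contains every $\mathbf{x}'\geq\mathbf{x}$ whenever it contains $\mathbf{x}$.
\end{itemize}

\section{Problem Definitions and Prior Works}\label{sec-model}
\subsection{Hierarchical Caching System}
The library has $N$ files of $B$ independent uniform bits each. We denote these $NB$ bits by $W_\omega$, $\omega\in\Omega$. The $L$ users of mirror site $i\in[K_1]$ form the group $\mathcal{U}_i$.
\begin{itemize}
\item \textbf{Placement phase:} Before the demands are known, mirror site $i$ stores the bits indexed by a set $\Z_i\subseteq\Omega$ with $|\Z_i|\leq M_1B$. User $u$ stores those indexed by $\Z_u\subseteq\Omega$ with $|\Z_u|\leq M_2B$. No symmetry is assumed.
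\item \textbf{Delivery phase:} Each user requests a file, and all nodes learn the demands. The server sends a function $X$ of the library, of length $R_1B$ bits, to the mirror sites. Mirror site $i$ sends a function $X_i$ of $X$ and its cache, of length $R_2B$ bits, to $\mathcal{U}_i$. For every demand vector, each user in $\mathcal{U}_i$ must recover its file from $X_i$ and its own cache.
\end{itemize}
Let $\R_{K_1}$ be the closure of the set of tuples $(m_1,m_2,R_1,R_2)$ attainable for some $B$. It is an upper set, and it is convex by memory sharing. For given $(m_1,m_2)$, let $R_1^*$ and $R_2^*$ be the separate minima of the two loads in $\R_{K_1}$.

\subsection{Prior Works}
Theorem 2 and Corollary 1 of \cite{KWC} state that, for integers $L<t<K$,
\begin{equation}\label{eq-old}
R_1^*=\frac{K-t}{t+1}\qquad\text{at}\qquad m_1=\binom{K-L}{t-L}\Big/\binom{K}{t},\quad m_2=\frac tK-m_1 .
\end{equation}
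Their converse gives each user a cache of size $M_1+M_2$, which yields $R_1^*\geq\varphi_K(K(m_1+m_2))$ for $m_1+m_2\leq1$. This bound ignores that the users of a group share one mirror cache. For instance, at $m_2=0$ the true value is $L\varphi_{K_1}(K_1m_1)$ \cite{PUE}, which can be almost $L$ times the bound. The concatenation of two MN schemes in \cite{WWCY}, also obtained in \cite[Theorem 3]{KWC}, achieves
\begin{equation}\label{eq-concat}
(m_1,m_2,R_1,R_2)=\Big(\frac n{K_1},\ \frac jL,\ r_j\frac{K_1-n}{n+1},\ r_j\Big),\qquad n\in[0:K_1],\ j\in[0:L-1].
\end{equation}

\section{Hierarchical Placement Delivery Array}\label{sec-hpda}
We recall the arrays of \cite{YCTC,KWC}. We allow labels from any finite set, and we allow columns with no stars or only stars.

\begin{definition}
An HPDA with $F$ rows consists of an $F\times K_1$ array $\mathbf{P}^{(0)}$ of stars and blanks, $F\times L$ arrays $\mathbf{P}^{(1)},\ldots,\mathbf{P}^{(K_1)}$ of stars and labels, and a subset $\mathcal{S}_{\rm m}$ of the labels, subject to the following conditions.
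\begin{itemize}
\item[B1.] All columns of $\mathbf{P}^{(0)}$ have the same number $Z_1$ of stars.
\item[B2.] For $i\geq1$, $\mathbf{P}^{(i)}$ is a PDA with $Z_2$ stars per column. That is, two of its entries with the same label are opposite corners of a $2\times2$ subarray whose other two entries are stars.
\item[B3.] A label in $\mathcal{S}_{\rm m}$ occurs in a single $\mathbf{P}^{(i)}$, and only in rows where column $i$ of $\mathbf{P}^{(0)}$ has a star.
\item[B4.] If a label occurs in column $k$ of $\mathbf{P}^{(i)}$ and in row $\xi$ of $\mathbf{P}^{(i')}$ with $i'\neq i$, then entry $(\xi,k)$ of $\mathbf{P}^{(i)}$ or entry $(\xi,i)$ of $\mathbf{P}^{(0)}$ is a star.
\end{itemize}
\end{definition}

Rows represent packets and stars represent caching. Each label represents the XOR of the requested packets that carry it. The server sends the XORs with labels outside $\mathcal{S}_{\rm m}$. A mirror site forwards those needed in its group, after removing the terms of other groups that it stores. It forms the XORs with labels in $\mathcal{S}_{\rm m}$ from its own cache.

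\begin{lemma}[{\cite[Theorem 1]{KWC}}]\label{le-hpda}
Let $\mathcal{S}_i$ be the set of labels in $\mathbf{P}^{(i)}$. An HPDA gives a scheme with uncoded placement, $m_1=Z_1/F$, $m_2=Z_2/F$, $R_1=|(\bigcup_i\mathcal{S}_i)\setminus\mathcal{S}_{\rm m}|/F$ and $R_2=\max_i|\mathcal{S}_i|/F$.
\end{lemma}

\section{Main Results}\label{sec-main}
A \emph{window} is an integer interval $[a:c]$ with $0\leq a<c\leq L$. For a probability vector $p$ on $[a:c]$, an integer $h\in[0:L]$ and a number $R\geq0$, define the tuple
\begin{equation}\label{eq-tuple}
\mathbf{x}(p,h,R)=\Big(p_c\one[h<L],\ \ \frac1L\Big(\sum_{j=a}^{c-1}jp_j+hp_c\Big),\ \ R,\ \ \sum_{j=a}^{c-1}r_jp_j+r_hp_c\Big).
\end{equation}

\begin{theorem}\label{th-array}
Fix a window $[a:c]$, $h\in[0:L]$ and $t\in[aK_1:cK_1]$. Put
\[
\Phi(z)=\sum_{j=a}^c\binom Ljz^j,\qquad Q_t=[z^t]\Phi^{K_1},\qquad p^{(t)}_j=\binom Lj\frac{[z^{t-j}]\Phi^{K_1-1}}{Q_t}\quad(j\in[a:c]).
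\]
There is an HPDA with $F=Q_t\binom Lh$ rows whose scheme achieves $(m_1,m_2,R_1,R_2)=\mathbf{x}(p^{(t)},h,Q_{t+1}/Q_t)$.
\end{theorem}
\begin{proof}See Section \ref{sec-array}.\end{proof}

The window $[0:L]$ gives the schemes in \eqref{eq-old} when $h=0$, and the MN scheme for $K$ users when $h=L$. The window $[j:j+1]$ with $h=j$ and $t=jK_1+n$ gives \eqref{eq-concat}. Section \ref{sub-example} shows that an intermediate window can beat every mixture of these.

For a window $[a:c]$ and $\rho>0$, consider the truncated binomial distribution
\begin{equation}\label{eq-pi}
\pi^{a,c,\rho}_j=\binom Lj\rho^{-j}\Big/\sum_{l=a}^c\binom Ll\rho^{-l},\qquad j\in[a:c].
\end{equation}
Let $\R_\infty$ be the smallest closed convex upper set containing all the curves
\begin{equation}\label{eq-curves}
\{\mathbf{x}(\pi^{a,c,\rho},h,\rho):\rho>0\},\qquad 0\leq a<c\leq L,\quad h\in[0:L].
\end{equation}
This set depends only on $K_2$.

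\begin{theorem}\label{th-region}
Under uncoded placement, the following hold for all $K_1,K_2\geq1$ and $N\geq K_1K_2$.
\begin{enumerate}
\item $\R_\infty\subseteq\R_{K_1}$, and memory sharing among the schemes of Theorem \ref{th-array} suffices for this inclusion.
\item If $(m_1,m_2,R_1,R_2)\in\R_{K_1}$, then
\[
\Big(m_1+\frac{1-m_1}{K_1+1},\ m_2,\ R_1,\ R_2\Big)\in\R_\infty .
\]
\end{enumerate}
In particular, the Hausdorff distance between $\R_{K_1}$ and $\R_\infty$ is at most $1/(K_1+1)$.
\end{theorem}
\begin{proof}See Section \ref{sec-region}.\end{proof}

The next result compares the loads at equal memories. For $\eta\geq0$ and given $(m_1,m_2)$, let $T^*_\eta$ and $\Psi_\eta$ be the infima of $R_1+\eta R_2$ over $\R_{K_1}$ and $\R_\infty$, respectively. Thus $T_0^*=R_1^*$, and $T_1^*$ is the optimal delay when the two layers transmit one after the other. Let
\[
\tau=(K_1M_1+K_1K_2M_2)/N .
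\]

\begin{theorem}\label{th-factor}
Under uncoded placement, if $N\geq K_1K_2$, $\tau>0$ and $\eta\geq0$, then
\[
T^*_\eta\leq\Psi_\eta\leq\Big(1+\frac4\tau+\frac{2\eta}{K_1}\Big)T^*_\eta .
\]
\end{theorem}

\begin{corollary}\label{cor-R1}
Under uncoded placement, if $N\geq K_1K_2$, then for all $M_1,M_2$ memory sharing among the schemes of Theorem \ref{th-array} achieves
\[
R_1\leq\Big(1+\min\Big\{\frac4\tau,\ \frac{2}{\sqrt{K_1+1}-1}\Big\}\Big)R_1^*,
\]
where $4/\tau=\infty$ if $\tau=0$.
\end{corollary}

\begin{theorem}\label{th-face}
Under uncoded placement, let $N\geq K_1K_2$, $m_1\in[0,1]$ and $m_2=j/L$ with $j\in[0:L-1]$. Then $R_2^*=r_j$, and $(m_1,m_2,R_1,r_j)\in\R_{K_1}$ if and only if $R_1\geq r_j\,\varphi_{K_1}(K_1m_1)$.
\end{theorem}

These three statements are proved in Section \ref{sec-rest}. In Theorem \ref{th-face}, the value of $R_2^*$ and the achievability are known, and the new part is the converse for $R_1$. The omitted case $j=L$ needs no transmission.

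\begin{remark}
For the network $(K_1,K_2)=(40,20)$ evaluated in \cite{KWC}, every pair with $m_1\geq0.2$ and $m_2\geq0.1$ has $\tau\geq88$. Hence $\Psi_0$ exceeds $R_1^*$ by at most $4.6\%$ on this whole range.
\end{remark}

\begin{remark}
The shift in Theorem \ref{th-region} cannot be reduced in general. Theorem \ref{th-face} with $K_1\to\infty$ shows that $(m,j/L,R_1,r_j)\in\R_\infty$ requires $mR_1\geq r_j(1-m)$. For the tuple \eqref{eq-concat} this forces $m\geq(n+1)/(K_1+1)$, which is exactly the shifted ratio.
\end{remark}

\begin{remark}
By Theorem \ref{th-face}, when $M_1=0$ an optimal second layer forces $R_1\geq K_1r_j$, so all multicast gain between groups is lost. For $K_1=K_2=2$ and $m_2=1/2$, the load $R_2=1/2$ requires $R_1\geq1$, although $R_1^*=2/3$. The hybrid expressions in \cite[Eqs.\ (1) and (2)]{KWC} give the pair $(2/3,1/2)$ at $\alpha=\beta=0$. That pair is therefore not achievable under uncoded placement.
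\end{remark}

\section{Proof of Theorem \ref{th-array}}\label{sec-array}
In \cite{KWC}, a packet of the MN scheme is moved to a mirror site when all $L$ of its users would store it. We move the packet as soon as $c$ of them would store it, and we keep only the packets and XORs whose intersection sizes lie in the window.

\subsection{Example of the Construction}\label{sub-example}
Let $K_1=2$, $K_2=3$ and $(a,c,h,t)=(0,2,0,2)$, with groups $\{1,2,3\}$ and $\{4,5,6\}$. The $15$ packets of a file are indexed by pairs of users. A pair inside one group is stored at that group's mirror site. Any other pair is stored by its two users. The server sends one XOR for each of the $18$ triples that meet both groups. If user $u$ requests file $d_u$, the XOR for $\{1,2,4\}$ is
\[
W_{d_1,\{2,4\}}\oplus W_{d_2,\{1,4\}}\oplus W_{d_4,\{1,2\}} .
\]
Mirror site $1$ removes the last term, after which users $1$ and $2$ can decode. Mirror site $2$ forwards the XOR, and user $4$ holds its first two terms. The scheme achieves $(m_1,m_2,R_1,R_2)=(\frac15,\frac15,\frac65,\frac95)$.

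Remark \ref{re-simple} shows that $R_1^*=6/5$ here when $N\geq6$. The converse of \cite{KWC} gives only $11/10$. By direct substitution, all schemes with window $[0:3]$ or $[j:j+1]$ satisfy $3R_1+13m_1+21m_2\geq11$, so their mixtures need $R_1\geq7/5$.

\subsection{General Proof}
Let $\mathcal{F}_t$ be the family of tuples $\mathbf{T}=(T_1,\ldots,T_{K_1})$ with $T_i\subseteq[L]$, $a\leq|T_i|\leq c$ and $\sum_i|T_i|=t$. Then $|\mathcal{F}_t|=Q_t$, and for each $i$ a fraction $p_j^{(t)}$ of the tuples have $|T_i|=j$. We write $\mathbf{T}\pm(i,k)$ for the result of adding $k$ to, or removing it from, $T_i$. Group $i$ is \emph{saturated} if $|T_i|=c$. The rows are the pairs $(\mathbf{T},H)$ with $\mathbf{T}\in\mathcal{F}_t$, $H\subseteq[L]$ and $|H|=h$.
\begin{itemize}
\item \textbf{Step 1.} Column $i$ of $\mathbf{P}^{(0)}$ has a star in row $(\mathbf{T},H)$ exactly when group $i$ is saturated and $h<L$.
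\item \textbf{Step 2.} If group $i$ is not saturated, the entry of $\mathbf{P}^{(i)}$ in this row and column $k$ is a star for $k\in T_i$, and the label $(\mathbf{T}+(i,k),H)$ otherwise.
\item \textbf{Step 3.} If group $i$ is saturated, that entry is a star for $k\in H$, and the label $(i,\mathbf{T},H\cup\{k\})$ otherwise. The labels of this step form $\mathcal{S}_{\rm m}$.
\end{itemize}

\subsubsection{Parameter computations}
The construction is invariant under permutations of the groups and under simultaneous permutations of $[L]$. So all mirror sites have equally many stars, and so do all users. Counting the stars gives the first two coordinates of \eqref{eq-tuple}. The labels outside $\mathcal{S}_{\rm m}$ are the pairs $(\mathbf{S},H)$ with $\mathbf{S}\in\mathcal{F}_{t+1}$. All of them occur, because $t+1>aK_1$ forces some $|S_i|>a$. Hence $R_1=Q_{t+1}/Q_t$.

In $\mathbf{P}^{(i)}$, each of the $p^{(t)}_jF$ rows with $|T_i|=j<c$ has $L-j$ labels, and each such label occurs $j+1$ times in $\mathbf{P}^{(i)}$, always in rows of this kind. Each of the $p^{(t)}_cF$ saturated rows has $L-h$ labels, each occurring $h+1$ times. Thus $|\mathcal{S}_i|/F$ is the last coordinate of \eqref{eq-tuple}.

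\subsubsection{Verification of the HPDA properties}
Condition B1 was shown above, and B3 follows from Steps 1 and 3. For B2, two occurrences of $(\mathbf{S},H)$ in $\mathbf{P}^{(i)}$ lie in distinct columns $k,k'\in S_i$ and in the rows $(\mathbf{S}-(i,k),H)$ and $(\mathbf{S}-(i,k'),H)$. Group $i$ is saturated in neither row, so the other two corners are stars by Step 2. The same argument, applied to $H$, handles the labels of Step 3.

For B4, let $(\mathbf{S},H)$ occur in column $k$ of $\mathbf{P}^{(i)}$ and in row $(\mathbf{T},H)$ of $\mathbf{P}^{(i')}$ with $i'\neq i$. Then $T_i=S_i\ni k$. If group $i$ is not saturated in this row, or if $h=L$, column $k$ of $\mathbf{P}^{(i)}$ has a star there. Otherwise column $i$ of $\mathbf{P}^{(0)}$ has one. Lemma \ref{le-hpda} completes the proof.

\section{Proof of Theorem \ref{th-region}}\label{sec-region}
\subsection{Achievability}
Fix $a,c,h,\rho$ and put $z=1/\rho$. Apply the scheme of Theorem \ref{th-array} with parameter $t$ to a fraction $q_t=Q_tz^t/\Phi(z)^{K_1}$ of every file. For the window $[0:L]$, these are the proportions of the decentralized scheme in \cite{MND}. We have
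\[
\sum_tq_tp_j^{(t)}=\binom Lj\frac{z^j}{\Phi(z)}=\pi_j^{a,c,\rho},\qquad
\sum_tq_t\frac{Q_{t+1}}{Q_t}=\rho\sum_t\frac{Q_{t+1}z^{t+1}}{\Phi(z)^{K_1}}\leq\rho,
\]
where $t$ ranges over $[aK_1:cK_1]$. Since \eqref{eq-tuple} is linear in $(p,R)$, the closed convex upper set $\R_{K_1}$ contains the curves \eqref{eq-curves}, and hence $\R_\infty$.

\subsection{A Joint Bound on the Two Loads}
Fix a scheme with uncoded placement. Let $e_i=e_i(\omega)$ be the number of users in $\mathcal{U}_i$ that store bit $\omega$. Put $\bar e_i=L$ if $\omega\in\Z_i$, and $\bar e_i=e_i$ otherwise. Writing $\E$ for the average over $\omega\in\Omega$, the memory constraints give
\begin{equation}\label{eq-memory}
\E\sum_i\one[\omega\in\Z_i]\leq K_1m_1,\qquad \E\sum_ie_i\leq K_1Lm_2 .
\end{equation}
For $\eta\geq0$, call a vector $v=(v_0,\ldots,v_L)$ \emph{$\eta$-admissible} if $0=v_0\leq v_1\leq\cdots\leq v_L$ and $(\eta+v_s)/s$ is nonincreasing in $s\in[L]$. We use the convention $v_{L+1}=v_L$.

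\begin{lemma}\label{le-bound}
Let $N\geq K$. Assign an $\eta$-admissible vector $v^\omega$ to each bit $\omega$ so that any two of these vectors are comparable. Suppose that, for every $\omega$,
\begin{equation}\label{eq-budget}
\sum_iv^\omega_{\bar e_i}+\max_i\big(v^\omega_{\bar e_i+1}-v^\omega_{\bar e_i}\big)\leq D .
\end{equation}
Then
\begin{equation}\label{eq-bound}
DR_1+\eta K_1R_2\geq\E\sum_i\big(\eta r_{e_i}+r_{\bar e_i}v^\omega_{\bar e_i+1}\big).
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app-bound}. It averages over demands as in \cite{WTP,YMA}. Its sorting of bits by the number of users concerned was suggested by the converses for broadcasting with common messages of Tian \cite{Tian} and of Salimi, Liu and Cui \cite{SLC}. What we need in addition is to let the weights vary from bit to bit and to carry the bound through the mirror sites. Taking $v^\omega=0$, $D=0$ and $\eta=1$ gives
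\begin{equation}\label{eq-R2}
K_1R_2\geq\E\sum_ir_{e_i}.
\end{equation}

\begin{remark}\label{re-simple}
With $\eta=0$, $v^\omega_s=s/(1+\sum_i\bar e_i)$ and $D=1$, Lemma \ref{le-bound} and Jensen's inequality give the converse in \eqref{eq-old}. With $\eta=0$, $v^\omega=(0,1,\ldots,1)$ and $D=K_1$, the lemma gives $K_1R_1\geq\E\sum_ir_{\bar e_i}$. For $L=3$ we have $r_{\bar e_i}\geq3-3\cdot\one[\omega\in\Z_i]-2e_i$. Hence $R_1\geq3-3m_1-6m_2$, which the example of Section \ref{sub-example} meets.
\end{remark}

\subsection{Choice of the Weights}
Fix $\lambda,\mu,\eta\geq0$. Let $J$ be the infimum of $\lambda m_1+\mu Lm_2+R_1+\eta R_2$ over $\R_\infty$, and put
\[
\gamma_j=\mu j+\eta r_j,\qquad \Lambda=\min_{h\in[0:L]}\big(\lambda\one[h<L]+\gamma_h\big).
\]
By \eqref{eq-tuple} and \eqref{eq-curves},
\begin{equation}\label{eq-J}
J=\inf_{a,c,\rho}\Big(\rho+\sum_{j=a}^{c-1}\pi_j^{a,c,\rho}\gamma_j+\pi_c^{a,c,\rho}\Lambda\Big).
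\end{equation}
Letting $\rho\to0$ shows that $J\leq\Lambda$, and taking $h=L$ shows that $\Lambda\leq\mu L$.

\begin{lemma}\label{le-path}
There are $\eta$-admissible vectors $V(\rho)$, $\rho\in[0,J]$, continuous and nonincreasing in $\rho$, such that $V(J)=0$ and
\begin{equation}\label{eq-dual}
J+\rho\big(V_j(\rho)-1\big)\leq
\begin{cases}\gamma_j+r_jV_{j+1}(\rho),& j\in[0:L-1],\\ \Lambda,& j=L.\end{cases}
\end{equation}
\end{lemma}
The proof is in Appendix \ref{app-path}.

\subsection{Converse}
Put $C=\lambda m_1+\mu Lm_2$ for the given scheme, and let $\epsilon\in\{0,1\}$. We use $\epsilon=1$ here and $\epsilon=0$ in Section \ref{sec-rest}. For each bit $\omega$, let $\rho_\omega$ be the least $\rho\in[0,J]$ such that
\begin{equation}\label{eq-level}
\sum_iV_{\bar e_i}(\rho)+\epsilon V_L(\rho)\leq K_1+\epsilon .
\end{equation}
It exists because $V$ is continuous and $V(J)=0$. By continuity, either $\rho_\omega=0$ or \eqref{eq-level} is an equality at $\rho_\omega$. Set $v^\omega=V(\rho_\omega)$. These vectors are comparable because $V$ is monotone.

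For every $\omega$ and $i$,
\[
\lambda\one[\omega\in\Z_i]+\gamma_{e_i}+r_{\bar e_i}v^\omega_{\bar e_i+1}\geq J+\rho_\omega(v^\omega_{\bar e_i}-1).
\]
If $\bar e_i<L$, this is the first case of \eqref{eq-dual}. If $\bar e_i=L$, the left side is at least $\Lambda$ and the second case applies. Sum over $i$ and add $\epsilon$ times the inequality $\Lambda\geq J+\rho_\omega(v^\omega_L-1)$. The terms containing $\rho_\omega$ then sum to zero, by the choice of $\rho_\omega$. Averaging over $\omega$ and using \eqref{eq-memory} and \eqref{eq-bound}, we obtain, for any $D$ satisfying \eqref{eq-budget},
\begin{equation}\label{eq-master}
DR_1+K_1(\eta R_2+C)+\epsilon\Lambda\geq(K_1+\epsilon)J .
\end{equation}

Take $\epsilon=1$. The maximum in \eqref{eq-budget} is at most $v^\omega_L$, so $D=K_1+1$ is allowed. By \eqref{eq-memory} and \eqref{eq-R2},
\[
\Lambda\leq\lambda+\frac1{K_1}\E\sum_i\gamma_{e_i}\leq\lambda+\mu Lm_2+\eta R_2 .
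\]
Substituting into \eqref{eq-master} and dividing by $K_1+1$ gives
\begin{equation}\label{eq-final}
\lambda\frac{K_1m_1+1}{K_1+1}+\mu Lm_2+R_1+\eta R_2\geq J .
\end{equation}
A point outside a nonempty closed convex upper subset of the nonnegative orthant is strictly separated from it by a linear functional with nonnegative coefficients. Adding a small constant to all coefficients preserves the separation, so they may be taken positive, and the coefficient of $R_1$ may be normalized to one. Since \eqref{eq-final} holds for all $\lambda,\mu,\eta\geq0$, the shifted tuple lies in $\R_\infty$. As $\R_\infty$ is closed, the conclusion extends from the tuples of schemes to all of $\R_{K_1}$.

\section{Proofs of Theorems \ref{th-factor} and \ref{th-face} and Corollary \ref{cor-R1}}\label{sec-rest}
\subsection{Proof of Theorem \ref{th-factor}}
The first inequality follows from $\R_\infty\subseteq\R_{K_1}$. Let $\kappa=1+4/\tau+2\eta/K_1$. We claim that every scheme satisfies
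\begin{equation}\label{eq-kappa}
\kappa(R_1+\eta R_2)+C\geq J\qquad\text{for all }\lambda,\mu\geq0 .
\end{equation}
We may assume $C<J$. Put $b=\max\{\eta,J/L\}>0$. The vectors constructed in Appendix \ref{app-path} have $\eta+V_1(\rho)=\max\{\eta,(J-\rho)/L\}\leq b$. For $s\in[L-1]$, an admissible vector satisfies $v_{s+1}-v_s\leq(\eta+v_s)/s\leq\eta+v_1$, and also $v_1-v_0\leq\eta+v_1$. So \eqref{eq-master} holds with $\epsilon=0$ and $D=K_1+b$, that is,
\[
(1+b/K_1)R_1+\eta R_2+C\geq J .
\]
It remains to bound $b$. The curve with $(a,c,h)=(0,1,0)$ has memory ratios $(\frac L{L+\rho},0)$. The curve with $(a,c,h)=(0,L,L)$ has memory ratios $(0,\frac1{1+\rho})$. Both have $R_2\leq L$. With $\nu=\min\{\lambda,\mu\}$, it follows that $J\leq\eta L+\rho+\nu L/\rho$ for all $\rho>0$. Hence $(b-\eta)^2\leq4\nu/L$. Moreover $\nu\tau/K_1\leq C<J\leq Lb$. Therefore
\[
b(b-2\eta)\leq(b-\eta)^2<4bK_1/\tau ,
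\]
which gives $1+b/K_1<\kappa$ and proves \eqref{eq-kappa}. By continuity, \eqref{eq-kappa} holds at every point of $\R_{K_1}$ with $\tau>0$.

The image of $\R_\infty$ under the map $(m_1,m_2,R_1,R_2)\mapsto(m_1,m_2,R_1+\eta R_2)$ is a convex upper set. It is also closed, because a convergent sequence in it has a bounded sequence of preimages. This is clear for $\eta>0$. For $\eta=0$ we may replace $R_2$ by $\min\{R_2,L\}$, since all the curves \eqref{eq-curves} have $R_2\leq L$. By \eqref{eq-kappa} and separation, the image contains $(m_1,m_2,\kappa(R_1+\eta R_2))$. Thus $\Psi_\eta\leq\kappa T_\eta^*$.

\subsection{Proof of Theorem \ref{th-face}}
Achievability follows from \eqref{eq-concat} by memory sharing. For the converse, let $n=n(\omega)$ be the number of indices $i$ with $\bar e_i>j$, and put $v_s^\omega=\one[s>j]/(n+1)$. These vectors are comparable and $j$-admissible, and \eqref{eq-budget} holds with $D=1$. So every scheme satisfies
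\begin{equation}\label{eq-step}
R_1+jK_1R_2\geq\E\sum_i\Big(jr_{e_i}+\frac{r_{\bar e_i}\one[\bar e_i\geq j]}{n+1}\Big).
\end{equation}
The sequence $r_e$ is strictly convex and strictly decreasing. Hence there is $\beta>0$ such that $r_e+\beta e$ has its unique minimum at $e=j$. By \eqref{eq-memory} and \eqref{eq-R2},
\[
r_j+\beta j\leq\frac1{K_1}\E\sum_i(r_{e_i}+\beta e_i)\leq R_2+\beta Lm_2 .
\]
This shows that $R_2^*=r_j$. It also shows that, along any sequence of schemes whose tuples tend to $(m_1,j/L,R_1,r_j)$, all but a vanishing fraction of the bits have $e_i=j$ for every $i$. For such a bit, $n$ is the number of mirror sites that store it, and the sum in \eqref{eq-step} equals $jK_1r_j+r_j\varphi_{K_1}(n)$. All terms are bounded. Jensen's inequality and \eqref{eq-memory} now give $R_1\geq r_j\varphi_{K_1}(K_1m_1)$ in the limit.

\subsection{Proof of Corollary \ref{cor-R1}}
Let $\tau_0=2\sqrt{K_1+1}-2$. Then $\tau_0<K_1$ and
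\[
1+\frac2{\sqrt{K_1+1}-1}=1+\frac4{\tau_0}=\frac{K_1}{K_1-\tau_0}.
\]
If $\tau\geq\tau_0$, apply Theorem \ref{th-region}, part 1, and Theorem \ref{th-factor} with $\eta=0$. Now let $\tau<\tau_0$. In \eqref{eq-step} with $j=0$, keep only the $K_1-n$ terms with $\bar e_i=0$. Since $\E n\leq\tau$ by \eqref{eq-memory}, this gives $R_1^*\geq L\varphi_{K_1}(\tau)$.

Memory sharing with $(a,c,h)=(0,1,0)$ achieves the load $L\varphi_{K_1}(\tau)$ at $(\tau/K_1,0)$. With $(a,c,h)=(0,L,L)$ it achieves $\varphi_K(\tau)$ at $(0,\tau/K)$. The pair $(m_1,m_2)$ lies on the segment between these two points. Let $q$ be the value at $\tau$ of the linear interpolation of $t\mapsto1/(t+1)$ between integers. Then $1/(\tau+1)\leq q\leq1$ and $\varphi_l(\tau)=(l+1)q-1$, so $(l-\tau)q\leq\varphi_l(\tau)\leq lq$ for $l\in\{K_1,K\}$. Both loads are therefore at most $Kq$, while $R_1^*\geq L(K_1-\tau)q$. The ratio is at most $K_1/(K_1-\tau_0)$.

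\section{Conclusion}\label{sec-end}
For uncoded placement and $N\geq K_1K_2$, we characterized the memory-load region of the two-layer network up to $1/(K_1+1)$ in the mirror memory ratio. The limiting region is generated by truncated binomial distributions and is achieved by HPDAs with memory sharing. For a fixed $K_1$, our results are exact only in special cases, such as that of Theorem \ref{th-face}. The complete region for fixed $K_1$, the gain from coded placement, and the least subpacketization needed to approach $\R_\infty$ are not settled here.

\appendices
\section{Proof of Lemma \ref{le-bound}}\label{app-bound}
For a total order $\prec$ on $\Omega$ and a random variable $Y$, let
\[
y^Y_\prec(\omega)=I\big(Y;W_\omega\mid (W_{\omega'})_{\omega'\prec\omega}\big).
\]
These numbers are nonnegative, and their sum is at most the entropy of $Y$. Since the bits are independent, $I(Y;W_\omega\mid W_{\mathcal A})$ is nondecreasing in $\mathcal{A}\subseteq\Omega\setminus\{\omega\}$. We write $\langle g,y\rangle=\sum_\omega g(\omega)y(\omega)$.

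\emph{Exchange rule.} Suppose that $g(\omega)\geq g(\omega')$ whenever $\omega\prec\omega'$ and $\omega'\prec'\omega$. Then $\langle g,y^Y_\prec\rangle\leq\langle g,y^Y_{\prec'}\rangle$. Indeed, $\prec$ can be changed into $\prec'$ by swapping adjacent pairs of this kind. Moving $\omega$ behind $\omega'$ raises $y(\omega)$ by some $\delta\geq0$. By the chain rule it lowers $y(\omega')$ by $\delta$, and no other value changes.

Fix a demand vector with distinct entries. Fix also an order $\prec_0$ along which $v^\omega$ is nondecreasing, which exists by comparability. For a group $i$, let $s_i(\omega)$ be the number of its users that store $\omega$ or request the file containing $\omega$. Define
\[
g_i(\omega)=\begin{cases}v^\omega_{s_i(\omega)},&\omega\notin\Z_i,\\0,&\omega\in\Z_i,\end{cases}\qquad
\bar g_i(\omega)=\begin{cases}v^\omega_{s_i(\omega)},&\omega\notin\Z_i,\\v^\omega_L,&\omega\in\Z_i,\end{cases}\qquad
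w_i(\omega)=\frac{\eta+g_i(\omega)}{s_i(\omega)},
\]
with $w_i(\omega)=\infty$ if $s_i(\omega)=0$. We use two further orders, both depending on $i$. The order $\prec_1$ sorts by increasing $w_i$, then by decreasing $s_i$, then arbitrarily. The order $\prec_2$ lists $\Z_i$ before its complement and agrees with $\prec_0$ inside each of these two sets.

\textbf{Step 1: decoding.} For $u\in\mathcal{U}_i$, let $\mathcal{D}_u$ be the set of bits that $u$ requests and does not store, and let $\mathcal{K}_u=\mathcal{D}_u\cup\Z_u$. For $\theta\geq0$, the set $\mathcal{A}=\{\omega:w_i(\omega)>\theta\}$ is a final segment of $\prec_1$. Dropping the bits of $\mathcal{A}\setminus\mathcal{K}_u$ from the conditioning and using the chain rule, we get
\[
\sum_{\omega\in\mathcal{A}\cap\mathcal{K}_u}y^{X_i}_{\prec_1}(\omega)
\geq I(X_i;W_{\mathcal{A}\cap\mathcal{K}_u}\mid W_{\Omega\setminus\mathcal{A}})
\geq I(X_i;W_{\mathcal{A}\cap\mathcal{D}_u}\mid W_{\Omega\setminus\mathcal{A}},W_{\Z_u})
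=|\mathcal{A}\cap\mathcal{D}_u| .
\]
The equality holds because $u$ decodes. Integrate over $\theta\geq0$ and sum over $u\in\mathcal{U}_i$. Each bit lies in exactly $s_i(\omega)$ of the sets $\mathcal{K}_u$, so
\begin{equation}\label{eq-A1}
\sum_{u\in\mathcal{U}_i}\sum_{\omega\in\mathcal{D}_u}w_i(\omega)\leq\langle\eta+g_i,y^{X_i}_{\prec_1}\rangle\leq\eta R_2B+\langle g_i,y^{X_i}_{\prec_1}\rangle .
\end{equation}

\textbf{Step 2: passing to a common order.} We claim that
\begin{equation}\label{eq-A2}
\langle g_i,y^{X_i}_{\prec_1}\rangle\leq\langle g_i,y^{X_i}_{\prec_2}\rangle\leq\langle\bar g_i,y^{X}_{\prec_2}\rangle\leq\langle\bar g_i,y^{X}_{\prec_0}\rangle .
\end{equation}
For the first inequality, let $\omega\prec_1\omega'$ and $\omega'\prec_2\omega$. If $\omega'\in\Z_i$, then $g_i(\omega')=0\leq g_i(\omega)$. Otherwise both bits are outside $\Z_i$ and $v^{\omega'}\leq v^\omega$. If $s_i(\omega)<s_i(\omega')$, admissibility would give $w_i(\omega)\geq w_i(\omega')$, and the tie-breaking rule would then give $\omega'\prec_1\omega$. So $s_i(\omega)\geq s_i(\omega')$, and again $g_i(\omega)\geq g_i(\omega')$. The exchange rule applies.

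For the second inequality, note that $g_i$ vanishes on $\Z_i$ and that $0\leq g_i\leq\bar g_i$. For $\omega\notin\Z_i$, the conditioning under $\prec_2$ includes the whole cache of mirror site $i$. Given that cache, $X_i$ is a function of $X$, so $y^{X_i}_{\prec_2}(\omega)\leq y^X_{\prec_2}(\omega)$.

For the third inequality, let $\omega\prec_2\omega'$ and $\omega'\prec_0\omega$. Then $\omega\in\Z_i$, so $\bar g_i(\omega)=v_L^\omega\geq v_L^{\omega'}\geq\bar g_i(\omega')$. The exchange rule applies again.

\textbf{Step 3: summing over groups and demands.} Each bit is requested by at most one user. Hence $\bar g_i(\omega)=v^\omega_{\bar e_i}$ for all $i$ except at most one, for which it equals $v^\omega_{\bar e_i+1}$. By \eqref{eq-budget}, $\sum_i\bar g_i(\omega)\leq D$. The order $\prec_0$ is the same for all groups, so \eqref{eq-A1} and \eqref{eq-A2} give
\[
\sum_i\sum_{u\in\mathcal{U}_i}\sum_{\omega\in\mathcal{D}_u}w_i(\omega)\leq(\eta K_1R_2+DR_1)B .
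\]
Average over all demand vectors with distinct entries. For a given $\omega$, each of the $L-e_i$ users in $\mathcal{U}_i$ that lack it requests it with probability $1/N$, and in that event $s_i(\omega)=e_i+1$. The average of the left side is therefore
\[
\frac1N\sum_\omega\sum_ir_{e_i}\big(\eta+\one[\omega\notin\Z_i]v^\omega_{e_i+1}\big)=B\,\E\sum_i\big(\eta r_{e_i}+r_{\bar e_i}v^\omega_{\bar e_i+1}\big),
\]
where we used $r_L=0$. This proves \eqref{eq-bound}.

\section{Proof of Lemma \ref{le-path}}\label{app-path}
For $\rho\in[0,J]$, define $f(\rho)=(f_0,\ldots,f_L)$ and $V(\rho)$ by
\[
f_0=0,\qquad f_{j+1}=\max\Big\{f_j,\ \frac{J+\rho(f_j-1)-\gamma_j}{r_j}\Big\}\quad(j<L),\qquad V_j(\rho)=\max_{\sigma\in[\rho,J]}f_j(\sigma).
\]
The vector $f(\rho)$ is continuous in $\rho$, has nondecreasing entries, and satisfies the first case of \eqref{eq-dual}. Also $f(J)=0$. In Steps 1--3 we fix $\rho$ and put $U_j=\eta+f_j\geq0$ and $A=J-\rho(1+\eta)$. For $j<L$ the recursion gives
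\begin{equation}\label{eq-B1}
r_jU_{j+1}\geq A+\rho U_j-\mu j,\qquad\text{with equality if }U_{j+1}>U_j .
\end{equation}

\textbf{Step 1: the indices $j$ with $f_{j+1}>f_j$ are consecutive.} Otherwise there are $i<k$ with $U_{i-1}<U_i=\cdots=U_k<U_{k+1}$. The sequence $\psi(j)=A+\rho U_i-\mu j-r_jU_i$ is concave in $j$, because $r_j$ is convex. By \eqref{eq-B1},
\[
\psi(i-1)=\rho(U_i-U_{i-1})\geq0,\qquad\psi(i)\leq0,\qquad\psi(k)=r_k(U_{k+1}-U_k)>0 .
\]
This contradicts concavity.

\textbf{Step 2: $J+\rho(f_L-1)\leq\Lambda$.} If $\rho=0$ or $f_L=0$, this follows from $J\leq\Lambda$. Otherwise Step 1 gives a window $[a:c]$ with $f_a=0$, $f_c=f_L$ and
\[
\gamma_j+r_jf_{j+1}=J-\rho+\rho f_j\qquad(a\leq j<c).
\]
Multiply by $\pi_j=\pi_j^{a,c,\rho}$ and sum. Since $\pi_jr_j=\rho\pi_{j+1}$ by \eqref{eq-pi}, the sum telescopes to
\[
\sum_{j=a}^{c-1}\pi_j\gamma_j+\rho\pi_cf_c=(1-\pi_c)(J-\rho).
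\]
Hence $\pi_c\big(J+\rho(f_L-1)\big)=J-\rho-\sum_{j=a}^{c-1}\pi_j\gamma_j$. The right side is at most $\pi_c\Lambda$ by \eqref{eq-J}.

\textbf{Step 3: $f(\rho)$ is $\eta$-admissible.} Suppose not, and let $j\in[L-1]$ be least with $U_{j+1}/(j+1)>U_j/j$. Put $w=U_j/j$ and consider the affine function
\[
\ell(i)=A+\rho iw-\mu i-(L-i)w .
\]
Since $U_{j+1}>U_j$, \eqref{eq-B1} is an equality at $j$, and so $\ell(j)=r_jU_{j+1}-(L-j)w>0$. We have $U_{j-1}\geq(j-1)w$, by the minimality of $j$ if $j\geq2$ and trivially if $j=1$. Then \eqref{eq-B1} at $j-1$ gives $\ell(j-1)\leq0$. Thus $\ell(i)>0$ for all $i\geq j$.

If $j\leq i<L$ and $U_i\geq iw$, then \eqref{eq-B1} gives $r_iU_{i+1}\geq\ell(i)+(L-i)w$, whence $U_{i+1}\geq(i+1)w$. By induction $U_L\geq Lw$. Therefore
\[
J+\rho(f_L-1)=A+\rho U_L\geq\ell(L)+\mu L>\mu L\geq\Lambda,
\]
contrary to Step 2.

\textbf{Step 4: the vectors $V(\rho)$.} They are continuous and nonincreasing in $\rho$, and $V(J)=0$. They are $\eta$-admissible, because coordinatewise maxima preserve both monotonicity conditions. To prove \eqref{eq-dual}, fix $j$ and $\rho$, and choose $\sigma\in[\rho,J]$ with $V_j(\rho)=f_j(\sigma)$.

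Suppose first that $f_j(\sigma)\leq1$. Then $f_i(\rho)\geq f_i(\sigma)$ for all $i\leq j$, by induction on $i$. Indeed, for $i<j$ the hypothesis and $f_i(\sigma)\leq1$ give
\[
\rho\big(f_i(\rho)-1\big)\geq\rho\big(f_i(\sigma)-1\big)\geq\sigma\big(f_i(\sigma)-1\big),
\]
and the recursion yields $f_{i+1}(\rho)\geq f_{i+1}(\sigma)$. So in this case we may take $\sigma=\rho$. With this choice, and also in the remaining case $f_j(\sigma)>1$, we have
\[
J+\rho\big(V_j(\rho)-1\big)\leq J+\sigma\big(f_j(\sigma)-1\big).
\]
For $j=L$, the right side is at most $\Lambda$ by Step 2. For $j<L$, it is at most $\gamma_j+r_jf_{j+1}(\sigma)\leq\gamma_j+r_jV_{j+1}(\rho)$. This proves \eqref{eq-dual}.

\end{document}
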